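# The Deployment Complexity of Reward-Free Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reward-free exploration in time-homogeneous episodic Markov decision processes (MDPs) whose transition kernel lies in a known class. Data are collected in batches, called deployments, and we ask how many are needed. The answer is a combinatorial quantity, the *critical depth* $R$. It is the least $r$ such that a Littlestone-type dimension of the class, at squared Hellinger scale $r/H$, is at most $r$, where $H$ is the horizon. Every class with polynomial eluder dimension and entropy can be explored with $\tilde O(R)$ deployments and polynomially many episodes. Conversely, the transitions of every class can be rearranged into a problem that needs $\tilde\Omega(R)$ deployments, even for one known reward. The two bounds hold at polynomially related sample budgets.

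For linear mixture MDPs of dimension $d$, a refined algorithm uses only $\tilde O(H^2d^2\epsilon^{-2})$ episodes, the minimax rate of fully adaptive algorithms. If the parameter has norm at most $B$, it makes $\tilde O(\min\{d,H,(BH)^{2/3}\})$ deployments, which is also optimal.

## 1 Introduction

In reward-free reinforcement learning (RL), an agent explores without rewards and must afterwards plan well for whichever reward it is handed [15]. Zhang, Zhou and Gu [26] studied this problem with model-based function approximation. For time-homogeneous linear mixture MDPs, they showed that $\tilde O(H^4d(H+d)\epsilon^{-2})$ episodes suffice for accuracy $\epsilon$. The minimax rate was later found to be $\tilde\Theta(H^2d^2\epsilon^{-2})$ [24].

The purpose of reward-free exploration is to avoid returning to the environment again and again. Yet these algorithms compute a new policy after every episode. When episodes run in parallel, or each new policy needs approval, the relevant cost is the number of batches. For linear MDPs this cost is about $H$, because a batch may extend the explored region by only a few steps [13, 20, 27]. This leaves a basic question: *which property of a model class forces exploration to be sequential?*

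We answer this question up to logarithmic factors, for classes of polynomial eluder dimension. A model that errs by $\gamma$ per step, in squared Hellinger distance, remains useful for about $1/\gamma$ steps beyond the explored region. About $\gamma H$ such advances cross the horizon. A well-chosen model can be refuted at scale $\gamma$ only a bounded number of times, say $\dim_\gamma$. Balancing $\gamma H$ against $\dim_\gamma$ gives the critical depth $R$. Our contributions are as follows.

- We give an algorithm, Draft-RFE, that uses $\tilde O(R)$ deployments and polynomially many episodes (Theorem 4.1). The eluder dimension enters the number of deployments only through logarithms. The main tool is a routine that explores in logarithmically many batches using an *incorrect* model.
- For linear mixture MDPs, Draft-RFE+ also attains the minimax number of episodes, with no burn-in term (Theorem 5.1). It yields minimax regret with few deployments as well (Corollary 5.2).
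- We prove a matching lower bound $\tilde\Omega(R)$ for every class, in the worst case over the ways of connecting its transitions (Theorem 6.2).
- We compute $R$ for the model of [26], obtaining $\tilde\Theta(\min\{d,H,(BH)^{2/3}\})$. Polynomial decay of the coefficients gives every exponent in $(0,2/3)$ (Corollary 6.4).

**Notation.** The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors. For nonnegative measures on a countable set, $\rho(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ is the squared Hellinger distance. It is convex in each argument, $\sqrt\rho$ is a metric, and $\rho(p,q)\le\|p-q\|_1$. For probability measures, $\rho\le2$, $\mathrm{TV}\le\sqrt\rho$, and
$$\mathbb E_pF\le 2\,\mathbb E_qF+2\rho(p,q)\qquad\text{for }0\le F\le1.\tag{1}$$

## 2 Related Work

**Reward-free exploration with function approximation.** Linear mixture MDPs [4, 19] were studied in the reward-free setting in [26, 8, 24]. Chen, Mei and Bai [7] considered estimating the trajectory law of every policy, which is the guarantee we prove. Horizon-free minimax regret was obtained in [28]. All these algorithms adapt after each episode.

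**Deployment complexity.** Huang et al. [13] formalized the problem. They proved lower bounds of $\tilde\Omega(H)$ for linear MDPs and $\tilde\Omega(\min\{d,H\})$ for time-homogeneous ones. Algorithms with $H$ deployments appear in [13, 20, 27], and the tabular threshold is studied in [6]. For general function classes, the low-switching algorithms of [16, 23] change policy a number of times polynomial in the eluder dimension.

| Result | Model | Episodes | Deployments |
|---|---|---|---|
| UCRL-RFE+ [26] | linear mixture | $\tilde O(H^4d(H+d)\epsilon^{-2})$ | one per episode |
| HF-UCRL-RFE++ [24] | linear mixture | $\tilde O(H^2d^2\epsilon^{-2})$ | one per episode |
| Zhang et al. [27] | linear MDP | polynomial | $H$ |
| Theorem 4.1 | general class | polynomial | $\tilde O(R)$ |
| Theorem 6.2 | general class | polynomial | $\tilde\Omega(R)$ |
| Corollary 6.4 | linear mixture | $\tilde O(H^2d^2\epsilon^{-2})$ | $\tilde\Theta(\min\{d,H,(BH)^{2/3}\})$ |

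**Techniques.** Our dimension is a two-scale relative of the Littlestone and sequential fat-shattering dimensions [18, 21, 3]. Our draft model adapts Littlestone's standard optimal algorithm. Guessing ahead and verifying in parallel is the idea behind speculative decoding [17] and the parallel sampler of [2]. Greedy elliptical planning inside a learned model is taken from [1]. The lower bound is a noisy combination lock in the spirit of [13].

## 3 Preliminaries

The state and action spaces $\mathcal S,\mathcal A$ are countable, and $z=(s,a)$ denotes a state-action pair. The initial distribution is known; a fixed initial state is a special case. The learner knows a class of kernels $\{P_\theta:\theta\in\Theta\}$ that contains the true kernel $P=P_{\theta^*}$. We write $P_\theta(z)$ for the next-state law at $z$.

An episode is $(z_1,\dots,z_H,s_{H+1})$. Its law under policy $\pi$ is $\mathbb P^\pi_\theta$, and we write $\mathbb P^\pi$ and $\mathbb E_P^\pi$ for the true kernel. Rewards lie in $[0,1]$ at each step, and $0<\epsilon\le H$.

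**Definition 3.1 (Linear mixture MDPs).** The class is a linear mixture of dimension $d$ if $\Theta\subseteq\mathbb R^d$ and $P_\theta(s'|z)=\langle\phi(s'|z),\theta\rangle$ for a known $\phi$. It is *normalized* if $\psi_V(z)=\sum_{s'}\phi(s'|z)V(s')$ has Euclidean norm at most $1$ for all $z$ and all $V:\mathcal S\to[0,1]$.

The model of [26] is a normalized linear mixture with $\|\theta\|_2\le B$.

In one *deployment*, the learner uses the earlier data to choose a batch size and a mixture of policies. It then receives that many independent episodes. A mixture draws one policy at the start of each episode. Fix any set $\Pi$ of policies, by default the deterministic Markov policies.

**Definition 3.2 ($(\epsilon,\delta)$-learning).** An algorithm $(\epsilon,\delta)$-learns the class if it deploys only mixtures over $\Pi$ and, for every $\theta^*$, returns with probability at least $1-\delta$ a parameter $\hat\theta$ with
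$$\sup_{\pi\in\Pi}\mathrm{TV}(\mathbb P^\pi_{\hat\theta},\mathbb P^\pi)\le \epsilon/(2H).$$

Write $\rho_{\theta,\theta'}(z)=\rho(P_\theta(z),P_{\theta'}(z))$. The *width* of $C\subseteq\Theta$ at $z$ is $e_C(z)=\sup_{\theta,\theta'\in C}\rho_{\theta,\theta'}(z)$.

**Definition 3.3 (Critical depth).** Let $\gamma>0$ and $0\le\xi\le2$. A *$(\gamma,\xi)$-tree in $C$* is a complete binary tree with an element of $C$ at each leaf and a pair $z_v$ at each internal node $v$. With $C_{v0},C_{v1}$ denoting the sets of labels below the two children of $v$, we require:

1. $e_{C_{vb}}(z_v)\le\xi$ for $b=0,1$;
2. $\rho(p_0,p_1)\ge\gamma$ whenever $p_b\in\mathrm{conv}\{P_\theta(z_v):\theta\in C_{vb}\}$ for $b=0,1$.

Let $\dim_{\gamma,\xi}(C)$ be the largest depth of such a tree. The *critical depth* is
$$R_\xi=\min\{r\in\{1,2,\dots\}:\ \dim_{r/H,\,\xi}(\Theta)\le r\}.$$

The parameter $\xi$ is the resolution that the sample budget affords. Condition 1 is void for $\xi=2$. We always have $R_0\le R_\xi\le R_2\le2H+1$.

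Let $\mathcal N(\nu)$ be the least number of nonnegative kernels $\Gamma$, of mass at most $1+\nu$ at every $z$, such that each $P_\theta$ is pointwise below one of them. The eluder dimension $\dim_E(u)$ [22] is the largest length of a sequence $z_1,z_2,\dots$ in which every index $i$ admits $\theta,\theta'$ with $\sum_{j<i}\rho_{\theta,\theta'}(z_j)\le u<\rho_{\theta,\theta'}(z_i)$.

**Assumption 3.4.** There are $D\ge2$ and a constant $c$ such that $\log\mathcal N(\nu)\le D\log(e/\nu)$ and $\dim_E(u)\le(D/u)^c$ for all $\nu,u\in(0,1]$.

## 4 Algorithm and Main Results

### 4.1 Planning phase algorithm

Given a reward, we plan in $P_{\hat\theta}$. Under Definition 3.2, the value of every policy in $\Pi$ is estimated within $\epsilon/2$, simultaneously for all rewards. An optimal policy of the learned model is therefore $\epsilon$-optimal.

### 4.2 Exploration phase algorithm

Fix $\xi\in(0,2]$ and put $R=R_\xi$. The algorithm takes an episode budget $K$ and an integer $G$ that measures the quality of its covering routine. Set
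$$\gamma=\frac RH,\qquad \kappa=2^{17}G,\qquad \kappa'=\frac{2\kappa}\xi,\qquad L=1+\Big\lfloor\frac1{8\kappa\gamma}\Big\rfloor,\qquad \eta_0=\frac{\epsilon^2}{8\kappa H^2}.$$

**Confidence sets.** Let $\Lambda_k(\theta)$ be the log-likelihood of the transitions in the first $k$ episodes. Put $\ell=\log(4\mathcal N(1/(KH))/\delta)$ and $\beta=136\ell$. Starting from $C_1=\Theta$, define
$$C_{k+1}=\{\theta\in C_k:\ \Lambda_k(\theta)\ge\sup\nolimits_\Theta\Lambda_k-2\ell\}.$$
Updates are performed after each batch has been collected. The algorithm halts if the set becomes empty.

**The draft model.** Call a nonempty $C'\subseteq C$ *full* if $\dim_{\gamma,\xi}(C')=\dim_{\gamma,\xi}(C)$. For each $z$, choose a full set $C_z$ that minimizes $\sqrt{e_{C_z}(z)}$ up to an additive $\min\{\sqrt\gamma,\sqrt\xi/2\}$. Set $Q(z)=P_\theta(z)$ for any $\theta\in C_z$. The kernel $Q$ is the *draft* of $C$, and need not belong to the class. Its laws and expectations are $\mathbb Q^\pi$ and $\mathbb E_Q^\pi$.

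**Windows.** Attach independent uniform variables $U_1,\dots,U_H\in(0,1)$ to an episode; the policy does not see them. Define
$$T_C=\min\{h\le H:\ U_h\le\kappa e_C(z_h)\},\qquad \sigma=\min\{H,\ T_C+L-1\},$$
with $\min\emptyset=\infty$. Thus $T_C$ is a randomized time of exit from the explored region. The *window* $\omega=(z_1,\dots,z_\sigma)$ extends at most $L-1$ steps further. For $C'\subseteq C$, put
$$W_{C'}(\omega)=\min\Big\{1,\ \kappa'\sum_{h\le\sigma}e_{C'}(z_h)\Big\},\qquad \eta(\pi)=30\eta_0+\frac{168}{\kappa}\,\mathbb Q^\pi(T_C\le H).$$
The tolerance $\eta$ is known to the learner and is affine under mixing.

A covering routine receives $(C,Q)$, collects data, and ends with a confidence set $C'$. It has *quality $G$* if, with probability at least $1-\delta$, the parameter $\theta^*$ is never discarded and every call with $C'$ full in $C$ satisfies
$$\mathbb E_Q^\pi W_{C'}\le G\,\eta(\pi)\qquad\text{for all }\pi\in\Pi.\tag{2}$$

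> **Algorithm 1 (Draft-RFE).**
> 1. Repeat for $m=R+32\kappa R\lceil\log_3(256H^2/\epsilon^2)\rceil$ phases: let $C$ be the current confidence set, compute its draft $Q$, and call the covering routine on $(C,Q)$.
> 2. Return any $\hat\theta$ in the final confidence set.

### 4.3 The covering routine

A single exploration design computed in $Q$ need not achieve (2). It may reach an unexplored pair by a rare route that does not exist under $P$, and so overlook a route that does. We show that logarithmically many redesigns repair this. Set
$$u_1=\frac{\eta_0}{2\kappa'H},\quad D_1=\dim_E(u_1)+1,\quad u_2=\frac{u_1}{D_1},\quad D_2=\dim_E(u_2)+1,\quad N=\Big\lceil\frac{2\beta HD_2^2}{u_2\eta_0}\Big\rceil.$$
For a set $Z$ of state-action pairs, let $\mathrm{cl}(Z)$ consist of all $z$ such that, for all $\theta,\theta'\in\Theta$, the bound $\rho_{\theta,\theta'}\le u_2$ on $Z$ implies $\rho_{\theta,\theta'}(z)\le u_1$.

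The *level-$j$ game* is played inside the draft model, starting from a set $Z$. In one move the player chooses $\pi\in\Pi$, pays $j\eta(\pi)$, and sees a window $\omega\sim\mathbb Q^\pi$. The player may then add to $Z$ one pair of $\omega$ outside $\mathrm{cl}(Z)$, earning $1$. Let $\Psi_j(Z)$ be the supremum of the expected profit over deterministic strategies with boundedly many moves.

> **Algorithm 2 (Cover).** For $j=1,\dots,J$:
> 1. Let $Z_{j-1}$ be the set of pairs at which the current confidence set has width at most $u_2$. If $\Psi_j(Z_{j-1})=0$, go to the next $j$.
> 2. Choose a level-$j$ strategy from $Z_{j-1}$ with profit at least $\Psi_j(Z_{j-1})/2$.
> 3. Let $\bar\pi$ weight each policy in proportion to the expected number of moves that use it. Deploy $\bar\pi$ for $N$ episodes.

### 4.4 Deployment and sample complexity

Let $\iota=\log(4DH^2/(\xi\epsilon\delta))$ and $J=\lceil c_1\iota\rceil$, where $c_1$ is a sufficiently large constant.

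**Theorem 4.1.** Under Assumption 3.4, Algorithm 1 with Algorithm 2 and $G=J+1$ $(\epsilon,\delta)$-learns the class. It makes $O(R_\xi\,\iota^3)$ deployments of equal size and uses $\mathrm{poly}(D,H,1/\xi,1/\epsilon,\log(1/\delta))$ episodes.

**Remark 4.2.** If $\dim_{\gamma,\xi}(\Theta)=O(\gamma^{-p})$, the number of deployments is $\tilde O(H^{p/(p+1)})$. Any such bound therefore makes exploration sublinear in the horizon, without reachability or mixing assumptions.

## 5 Improved Algorithm for Linear Mixture MDPs

### 5.1 Covering with a variance-aware bonus

We keep Algorithm 1 and replace its covering routine. By Lemma A.6, we may assume that each $\phi_i$ is a probability kernel and that $\Theta\subseteq[-1,1]^d$. Put
$$q=\sum_i\phi_i,\qquad \zeta=\frac{\eta_0}{4\kappa'dH},\qquad \beta'=4d+4\beta,\qquad\lambda=12\kappa'\beta'.$$
Let $\overline P_k$ and $\underline P_k$ be the pointwise supremum and infimum of $P_\theta$ over $C_k$. Omitting terms with $q=0$, define
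$$M_k(z)=\sum_{s'}\frac{\phi(s'|z)\phi(s'|z)^\top}{\max\{\overline P_k(s'|z),\ \zeta q(s'|z)\}},\qquad \Sigma_k=I+\sum_{j<k}\sum_{h=1}^HM_j(z_h^j).$$
The quantity $\mathrm{tr}(M_k(z)\Sigma_k^{-1})$ plays the role of the exploration-driven reward of [26], measuring uncertainty about all functions of the next state at once. The uncertainty of episode $k$ is
$$Y_k=\min\Big\{1,\ \lambda\sum_{h=1}^H\mathrm{tr}\big(M_k(z_h^k)\Sigma_k^{-1}\big)\Big\}.$$

The procedure $\mathrm{Run}(\bar\pi)$ deploys $\bar\pi$ in batches of sizes $n_0,2n_0,4n_0,\dots$, where $n_0=\lceil 8\log(4K/\delta)/\eta_0\rceil$. It stops after the first batch on which the average of $Y_k$ is at most $\eta_0/8$.

> **Algorithm 3 (Cover+).** Perform $J$ sweeps of the following form.
> 1. With $k$ the index of the next episode, fix for this sweep
> $$X(\omega)=\lambda\sum_{h\le\sigma}M_k(z_h),\qquad v(\Sigma,\pi)=\mathbb E_Q^\pi\min\{1,\mathrm{tr}(X\Sigma^{-1})\}.$$
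> 2. For $j=1,\dots,J$:
>    - Set $\hat\Sigma$ to the current data matrix and start an empty list.
>    - While some $\pi\in\Pi$ has $v(\hat\Sigma,\pi)>3j\eta(\pi)$, append $\pi$ and add $\mathbb E^\pi_Q[X/\max\{1,\mathrm{tr}(X\hat\Sigma^{-1})\}]$ to $\hat\Sigma$.
>    - If the list is nonempty, call Run on its uniform mixture.

Draft-RFE+ is Algorithm 1 with Algorithm 3 and $G=4J^2$. Here $\iota$ and $J$ are defined with $D=2d$.

### 5.2 Deployment and sample complexity

**Theorem 5.1.** For every linear mixture class of dimension $d$ and every $\xi\in(0,2]$, Draft-RFE+ $(\epsilon,\delta)$-learns the class with $O(R_\xi\,\iota^6)$ deployments and $\tilde O(H^2d^2\xi^{-1}\epsilon^{-2})$ episodes in total.

No norm assumption is needed. With $\xi=2$, the number of episodes matches the $\Omega(H^2d^2\epsilon^{-2})$ lower bound of [24], in the parameter range where that bound applies.

**Corollary 5.2.** For a known reward, there is an algorithm that makes $\tilde O(R_2)$ deployments and has regret $\tilde O(dH\sqrt{n})$ over $n$ episodes, with probability at least $1-\delta$.

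This is the minimax regret of [28], rescaled to rewards in $[0,1]$ per step.

## 6 Lower Bound of Deployment Complexity

The critical depth depends on the available next-state laws and ignores how they are connected. The lower bound therefore has to choose the connections.

**Definition 6.1.** A *rewiring* of $\{P_\theta\}$ is a class $\{P'_\theta:\theta\in\Theta\}$ on other state and action spaces in which every pair $z'$ has one of two types:

- $P'_\theta(z')$ is a point mass that does not depend on $\theta$;
- for some pair $z$ and injective map $f$, both independent of $\theta$, the law $P'_\theta(z')$ is that of $f(s)$ with $s\sim P_\theta(z)$.

Rewiring does not increase $\dim_{\gamma,\xi}$, $\dim_E$ or $\mathcal N$. It also preserves normalized linear mixtures with the same $\Theta$, because a point mass can be given the feature $\psi_{\mathbf 1}(z)$.

**Theorem 6.2.** Consider any class, any $K\ge1$ and any $0\le\xi\le10^{-6}/(KH)$. There are a two-action rewiring and a reward function with the following property. Suppose an algorithm knows the reward, uses at most $K$ episodes and $m$ deployments, and returns an $H/8$-optimal policy with probability at least $2/3$ for every $\theta^*$. Then
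$$m+1=\Omega\big(R_\xi/\log^2(2KH)\big).$$
This holds even if each episode in a batch uses its own history-dependent policy.

**Remark 6.3.** Let $m^*(K)$ be the least number of deployments with which every rewiring can be $(H/8,1/3)$-learned from $K$ episodes. Under Assumption 3.4, for every $\xi\in(0,10^{-6}/H]$,
$$1+m^*\big(10^{-6}/(H\xi)\big)=\tilde\Omega(R_\xi),\qquad m^*\big(\mathrm{poly}(D,H,1/\xi)\big)=\tilde O(R_\xi).$$
This is the sense in which the critical depth characterizes deployment complexity. A particular wiring can be easier.

**Corollary 6.4.** Fix $\alpha\ge0$ and let $B,d\ge2$. Consider normalized linear mixtures in which $\sum_ii^{2\alpha}\theta_i^2\le B^2$ for all $\theta\in\Theta$, and put
$$R^*=\min\big\{d,\ H,\ (BH)^{2/(3+2\alpha)}\big\}.$$
Every such class can be $(\epsilon,\delta)$-learned with $\tilde O(R^*)$ deployments and $\tilde O(H^2d^2\epsilon^{-2})$ episodes. For every $K$, some such class forces $m+1=\Omega(R^*/\log^2(2KH))$ in the setting of Theorem 6.2.

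The case $\alpha=0$ is the model of [26].

## 7 Conclusion

Under Assumption 3.4, the worst-case deployment complexity of model-based exploration is a fixed point of an online-learning dimension. For the linear mixture MDPs of [26], the optimal numbers of deployments and episodes are attained together, up to logarithms. Our results are statistical: the algorithms are not computationally efficient, and we have not optimized constants or logarithms.

## A Proofs of Upper Bounds

The lemmas stated here are proved in Appendix B.

### A.1 Proof of Theorem 4.1

The first lemma is a standard likelihood bound [11, 25]. The second is a truncated form of the Hellinger chain rule [14, 9].

**Lemma A.1 (Confidence sets).** Let $\pi_j$ be the mixture used in episode $j$. With probability at least $1-3\delta/4$, for all $k\le K$ we have $\theta^*\in C_{k+1}$, and all $\theta,\theta'\in C_{k+1}$ satisfy
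$$\sum_{j\le k}\sum_{h}\rho_{\theta,\theta'}(z_h^j)\le\beta,\qquad \sum_{j\le k}\mathbb E_P^{\pi_j}\Big[\frac1H\sum_h\rho_{\theta,\theta'}(z_h)\Big]\le\beta.$$

**Lemma A.2 (Chain rule).** Let $\mathbb M,\mathbb M'$ be laws of a finite sequence of discrete variables, and let $p_i,p_i'$ be their conditional laws given the past. Then
$$\rho(\mathbb M,\mathbb M')\le14\,\mathbb E_{\mathbb M}\min\Big\{1,\sum_i\rho(p_i,p_i')\Big\}.$$

Unless the dimension drops, the draft is accurate wherever the data make the width small. This lets us move bounds between the draft and the truth.

**Lemma A.3 (Draft).** Let $Q$ be the draft of $C$, let $C'$ be full in $C$, and let $\theta^*\in C'$. Then $\rho(Q(z),P(z))\le8\gamma+(16/\xi)\,e_{C'}(z)$ for all $z$.

**Lemma A.4 (Transfer).** Under the same hypotheses, every policy or mixture $\pi$ satisfies:

- (a) $\mathbb Q^\pi(T_C\le H)\le3\,\mathbb P^\pi(T_C\le H)$, and the same with $\mathbb P,\mathbb Q$ exchanged;
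- (b) if $F(\omega)\in[0,1]$, $\mathbb E^\pi_PF\le\eta_0$ and $\mathbb E_P^\pi W_{C'}\le\eta_0$, then $\mathbb E_Q^\pi F\le\eta(\pi)$;
- (c) $\mathbb E_P^\pi W_{C'}\le30\,\mathbb E_Q^\pi W_{C'}+\eta(\pi)$.

**Lemma A.5 (Progress).** With a covering routine of quality $G$, Algorithm 1 $(\epsilon,\delta)$-learns the class.

**Proof of Theorem 4.1.** There are at most $mJ=O(R\iota^3)$ deployments and $mJN$ episodes. Since $N$ depends only logarithmically on $K$, a budget $K\ge mJN$ of the stated polynomial size exists. By Lemma A.5, it remains to prove (2).

Work on the event of Lemma A.1 and consider a call whose final set is full. All its intermediate sets are then full. Let $Z_j$ be the set of pairs of width at most $u_2$ after step $j$, so that $Z_0\subseteq\dots\subseteq Z_J$.

*Step 1: a deployed mixture is covered.* We bound the disagreement region by the eluder dimension, as in [10]. Suppose step $j$ deploys $\bar\pi$ and produces the set $C''$. Let $\mu$ be the law of $z_h$ under $\mathbb P^{\bar\pi}$, with $h$ uniform. By Lemma A.1, $\mathbb E_\mu\rho_{\theta,\theta'}\le\beta/N$ for all $\theta,\theta'\in C''$.

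Let $x=\mu(Z_j^c)$ and suppose $x>0$. For each $z\notin Z_j$, choose $g_z=\rho_{\theta,\theta'}$ with $\theta,\theta'\in C''$ and $g_z(z)>u_2$. Draw $y_1,\dots,y_{D_2}$ independently from $\mu(\cdot\mid Z_j^c)$. Then
$$\mathbb E\sum_{i'<i}g_{y_i}(y_{i'})\le \frac{D_2^2\beta}{Nx}.$$
If this were at most $u_2$, some realization would be an eluder sequence of length $D_2>\dim_E(u_2)$. Hence $x\le D_2^2\beta/(Nu_2)\le\eta_0/(2H)$.

An episode thus leaves $Z_j$ with probability at most $\eta_0/2$, and $\mathbb E^{\bar\pi}_PW_{C''}\le\eta_0/2+\kappa'Hu_2\le\eta_0$. Lemma A.4(b) gives
$$\mathbb Q^{\bar\pi}(\omega\not\subseteq Z_j)\le\eta(\bar\pi).\tag{3}$$

*Step 2: the value of the game contracts.* The value $\Psi_j(Z)$ is nonnegative and nonincreasing in $j$. It is also nonincreasing in $Z$, because an addition that is legal from a larger set is legal from a smaller one. Moreover $\Psi_0\le D_1$. Indeed, since $D_1u_2=u_1$, any $D_1$ successive additions would form an eluder sequence at scale $u_1$.

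We claim that
$$\Psi_{j-1}(Z_{j-1})\ \ge\ \tfrac12\Psi_j(Z_{j-1})+\Psi_{j-1}(Z_j)\ \ge\ \tfrac32\Psi_j(Z_j).\tag{4}$$
The second inequality is monotonicity, and so is the first if step $j$ was skipped. Otherwise, treat $Z_j$ as a fixed set. Let $\bar n$ be the expected number of moves of the strategy chosen in step $j$.

In the level-$(j-1)$ game from $Z_{j-1}$, simulate that strategy, but carry out only those additions that lie in $Z_j$. They are legal, since our set is always contained in the simulated one. The expected loss in earnings is at most $\bar n\,\mathbb Q^{\bar\pi}(\omega\not\subseteq Z_j)$. The lower price saves $\bar n\,\eta(\bar\pi)$, which by (3) covers this loss.

We thus make a profit of at least $\Psi_j(Z_{j-1})/2$ and end with a subset of $Z_j$. From there we can follow any level-$(j-1)$ strategy designed for $Z_j$. This proves (4).

*Step 3: conclusion.* By (4), $\Psi_J(Z_J)\le(2/3)^JD_1\le\eta_0$. The last inequality holds for large $c_1$ because $\log(D_1/\eta_0)=O(\iota+\log J)$. One-move strategies now show that
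$$\mathbb Q^\pi(\omega\not\subseteq\mathrm{cl}(Z_J))\le J\eta(\pi)+\eta_0\qquad\text{for all }\pi\in\Pi.$$
The final set $C'$ has width at most $u_1$ on $\mathrm{cl}(Z_J)$. Therefore
$$\mathbb E^\pi_QW_{C'}\le J\eta(\pi)+\eta_0+\kappa'Hu_1\le(J+1)\eta(\pi).\qquad∎$$

### A.2 Proof of Theorem 5.1

**Lemma A.6 (Coordinates).** Every linear mixture class can be reparametrized, without increasing $d$, so that the $\phi_i$ are probability kernels and $\Theta\subseteq[-1,1]^d$. Moreover, $\mathcal N(\nu)\le(1+2d/\nu)^d$ and $R_2\le\lceil d\log_2(1+2dH)\rceil$.

Define $\bar e_k(z)=\rho(\overline P_k(z),\underline P_k(z))$. Then $e_{C_k}\le\bar e_k\le d$, since $\overline P_k\le q$. The matrices $M_k(z)$ are nondecreasing in $k$. Their trace is at most $d/\zeta$, since $\|\phi\|_2\le q$.

**Lemma A.7 (Widths).** On the event of Lemma A.1, for all $j\le k$ and all $z$,
$$\bar e_k(z)\le9\beta'\,\mathrm{tr}(M_j(z)\Sigma_k^{-1})+\tfrac14\bar e_j(z)+\zeta d.$$

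We also use a standard martingale bound. Adapted variables $Y_k\in[0,1]$ satisfy $\mathbb E_{k-1}e^{-Y_k}\le\exp(-\mathbb E_{k-1}Y_k/2)$. By Ville's inequality, with probability at least $1-\delta'$,
$$\sum_{k\le n}\mathbb E_{k-1}Y_k\le2\sum_{k\le n}Y_k+2\log(1/\delta')\qquad\text{for all }n.\tag{5}$$

**Proof of Theorem 5.1.** For $\Sigma\succ0$ and $A\succeq0$, write $\Delta(\Sigma,A)=\log\det(\Sigma+A)-\log\det\Sigma$. Then
$$\log(1+\mathrm{tr}(A\Sigma^{-1}))\le\Delta(\Sigma,A)\le\mathrm{tr}(A\Sigma^{-1}).\tag{6}$$

*Step 1: episodes and deployments.* We have $\min\{1,\lambda x\}\le2\lambda\log(1+x)$. As in the elliptical potential lemma [12], (6) gives
$$\sum_{k\le K}Y_k\le2\lambda d\log(1+KH/\zeta).$$
The batches that fail the stopping test contain at most $8\sum_kY_k/\eta_0$ episodes in total. Any other batch either has size $n_0$ or is twice as large as the failed batch just before it. There are at most $mJ^2$ calls to Run. So the number of episodes requested is at most
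$$48\lambda d\,\eta_0^{-1}\log(1+KH/\zeta)+mJ^2n_0.$$
This depends polylogarithmically on $K$. By Lemma A.6, $\lambda=\tilde O(d/\xi)$ and $m=\tilde O(d)$. Hence some $K=\tilde O(H^2d^2\xi^{-1}\epsilon^{-2})$ exceeds the displayed bound, and that budget is never exhausted. The number of deployments is at most $mJ^2(1+\log_2K)=O(R\iota^6)$.

*Step 2: the guarantee of Run.* Apply (5) to each batch with $\delta'=\delta/(4K)$, and intersect with the event of Lemma A.1. The resulting event has probability at least $1-\delta$. Work on it, and consider a call of Cover+ whose final set is full.

The last batch of $\mathrm{Run}(\bar\pi)$ contains an episode $k$ with $\mathbb E_{k-1}Y_k\le\eta_0/2$. Lemma A.7 with $j=k$ gives
$$\kappa'\bar e_k\le\lambda\,\mathrm{tr}(M_k\Sigma_k^{-1})+\eta_0/(3H),$$
so $\mathbb E^{\bar\pi}_PW_{C_k}\le\eta_0$. Let $\Sigma'$ be the data matrix when Run returns. Monotonicity of $M_k$ and $\Sigma_k$ gives $\mathbb E_P^{\bar\pi}\min\{1,\mathrm{tr}(X\Sigma'^{-1})\}\le\eta_0$. By Lemma A.4(b),
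$$v(\Sigma',\bar\pi)\le\eta(\bar\pi).\tag{7}$$

*Step 3: the lists shrink geometrically.* Fix a sweep. Suppose step $j$ starts with data matrix $\Sigma^{(j)}$, lists $\pi_1,\dots,\pi_n$, and adds the matrices $A_1,\dots,A_n$. Put $A^{(j)}=\sum_iA_i$, $A_{<i}=\sum_{i'<i}A_{i'}$ and $S_j=\sum_i\eta(\pi_i)$.

By construction, $\mathrm{tr}(A_i(\Sigma^{(j)}+A_{<i})^{-1})>3j\eta(\pi_i)$. Since $\eta\le172/\kappa\le2/(9J^2)$, we have $\log(1+3j\eta)\ge(3j-1)\eta$. Thus (6) yields
$$\Delta(\Sigma^{(j)},A^{(j)})\ge(3j-1)S_j.\tag{8}$$
This applies to every prefix of a list. With $x_0=\lambda Hd/\zeta\ge\mathrm{tr}X$, it gives $60n\eta_0\le d\log(1+nx_0)\le d\sqrt{nx_0}$. So every list, in every call, has length at most $d^2x_0/\eta_0^2$.

For any $\Sigma'\succeq\Sigma^{(j)}$,
$$\frac{\mathrm{tr}(X(\Sigma'+A_{<i})^{-1})}{\max\{1,\mathrm{tr}(X(\Sigma^{(j)}+A_{<i})^{-1})\}}\le\min\{1,\mathrm{tr}(X\Sigma'^{-1})\}.$$
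Taking expectations and using (6),
$$\Delta(\Sigma',A^{(j)})\le\sum_iv(\Sigma',\pi_i).\tag{9}$$

Now let $j\ge2$ and $\Sigma^\circ=\Sigma^{(j)}+A^{(j-1)}$. Applying (9) and (7) to step $j-1$ gives $\Delta(\Sigma^{(j)},A^{(j-1)})\le S_{j-1}$. Also, $\Sigma^\circ$ dominates the final $\hat\Sigma$ of step $j-1$, so $v(\Sigma^\circ,\pi)\le3(j-1)\eta(\pi)$ for every $\pi\in\Pi$. By (8), monotonicity of the determinant, and (9),
$$(3j-1)S_j\le\Delta(\Sigma^{(j)},A^{(j-1)})+\Delta(\Sigma^\circ,A^{(j)})\le S_{j-1}+3(j-1)S_j.$$
Hence $S_j\le S_{j-1}/2$. Since $S_1\le d^2x_0/\eta_0^2$, a large $c_1$ ensures $S_J<30\eta_0$, so the last list is empty. The data matrix $\Sigma$ at the end of the sweep therefore satisfies
$$v(\Sigma,\pi)\le3J\eta(\pi)\qquad\text{for all }\pi\in\Pi.\tag{10}$$

*Step 4: combining the sweeps.* Let $k_{i-1}$ and $k_i$ be the indices of the next episode at the start and end of sweep $i$. Iterating Lemma A.7 gives
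$$\kappa'\bar e_{k_J}\le\sum_{i=1}^J\lambda\,\mathrm{tr}(M_{k_{i-1}}\Sigma_{k_i}^{-1})+\kappa'd\,4^{-J}+\frac{\eta_0}{3H}.$$
Sum over the window, use the subadditivity of $\min\{1,\cdot\}$, and apply (10). For large $c_1$,
$$\mathbb E^\pi_QW_{C'}\le3J^2\eta(\pi)+\eta_0\le4J^2\eta(\pi).$$
This is (2), and Lemma A.5 completes the proof. ∎

### A.3 Proof of Corollary 5.2

Let $\Pi_1$ be the set of deterministic Markov policies. In stage $l=1,\dots,\lceil\log_2n\rceil$, apply Theorem 5.1 to $\Pi_l$ with $\xi=2$, accuracy $\epsilon_l=H2^{-l}$ and confidence $\delta/n$. Let $\Pi_{l+1}$ consist of the policies in $\Pi_l$ whose estimated value is within $2\epsilon_l$ of the supremum of the estimates over $\Pi_l$.

By induction, every $\epsilon_l$-optimal policy survives stage $l$, and every survivor is $3\epsilon_l$-optimal. Stage $l$ plays only policies of $\Pi_l$, so its regret is at most
$$6\epsilon_l\min\{n,\ \tilde O(H^2d^2\epsilon_l^{-2})\}=\tilde O(dH\sqrt n).$$
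If episodes remain after the last stage, play any survivor, which adds regret at most $3H$. ∎

## B Missing Proofs in Appendix A

### B.1 Proof of Lemma A.1

Let $\nu=1/(KH)$ and fix a dominating family of size $\mathcal N(\nu)$. For a member $\Gamma$ and $s'\sim P(z)$,
$$\mathbb E[\Gamma/P]\le e^\nu,\qquad \mathbb E\sqrt{\Gamma/P}\le\exp\big(\tfrac12\nu-\tfrac12\rho(\Gamma(z),P(z))\big).$$
Apply Ville's inequality and a union bound. With probability at least $1-\delta/2$, for every $\Gamma$ and at all times,
$$\sum\log(\Gamma/P)\le1+\ell,\qquad \sum\rho(\Gamma,P)\le1+2\ell-\sum\log(\Gamma/P),$$
where the sums run over observed transitions.

Since $\ell\ge1$, the first bound shows that $\theta^*$ is never discarded. If $\theta\in C_{k+1}$ and $P_\theta\le\Gamma$, then $\sum\log(\Gamma/P)\ge-2\ell$. The second bound then gives $\sum\rho(\Gamma,P)\le5\ell$.

Next apply (5) to $\frac1{3H}\sum_h\rho(\Gamma(z_h^j),P(z_h^j))\in[0,1]$, for each $\Gamma$, with $\delta'=e^{-\ell}$. Outside a further event of probability $\delta/4$, every $\Gamma$ that dominates a member of $C_{k+1}$ satisfies
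$$\sum_{j\le k}\mathbb E_P^{\pi_j}\Big[\frac1H\sum_h\rho(\Gamma(z_h),P(z_h))\Big]\le16\ell.$$
Finally, if $\Gamma,\Gamma'$ dominate $P_\theta,P_{\theta'}$, the triangle inequality gives $\rho_{\theta,\theta'}\le4(2\nu+\rho(\Gamma,P)+\rho(\Gamma',P))$. Both sums in the lemma are thus at most $8+128\ell\le\beta$. ∎

### B.2 Proof of Lemma A.2

Expectations are under $\mathbb M$. Let the sequence be $x_1,\dots,x_n$, and put
$$g_i=\rho(p_i,p'_i),\qquad w=\mathbb E\min\Big\{1,\sum_ig_i\Big\},\qquad V_i=\prod_{j\le i}\sqrt{p_j'(x_j)/p_j(x_j)}.$$
Then $\mathbb E_{i-1}V_i=V_{i-1}(1-g_i/2)$, the process $V_i^2$ is a supermartingale, and $\rho(\mathbb M,\mathbb M')=2(1-\mathbb EV_n)$.

Let $\tau$ be the first $i\in\{0,\dots,n-1\}$ with $V_i>2$ or $g_1+\dots+g_{i+1}>1$, and let $\tau=n$ if there is none. This is a stopping time because the $g_i$ are predictable. We have
$$1-\mathbb EV_\tau=\tfrac12\mathbb E\sum_{i\le\tau}V_{i-1}g_i\le w,\qquad \mathbb E(V_\tau-1)^2\le2-2\mathbb EV_\tau\le2w.$$
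On $\{\tau<n\}$ there are two cases. If $V_\tau>2$, then $V_\tau\le2(V_\tau-1)^2$. Otherwise $V_\tau\le2$ and $\sum_ig_i>1$, an event of probability at most $w$. Thus $\mathbb E[V_\tau;\tau<n]\le6w$, and $\mathbb EV_n\ge\mathbb E[V_\tau;\tau=n]\ge1-7w$. ∎

### B.3 Proof of Lemma A.3

The claim is trivial if $e_{C'}(z)>\xi/4$. Otherwise both $C'$ and $C_z$ have width at most $\xi$ at $z$.

Suppose the convex hulls of their next-state laws at $z$ were separated by $\rho\ge\gamma$. Joining deepest trees of $C'$ and $C_z$ under a root labelled $z$ would give a tree in $C$ of depth $\dim_{\gamma,\xi}(C)+1$, which is impossible. So the two hulls contain points at $\sqrt\rho$-distance less than $\sqrt\gamma$.

By convexity of $\rho$, every point of a hull is within the square root of the width from each of its generators. Therefore
$$\sqrt{\rho(Q(z),P(z))}\le\sqrt{e_{C_z}(z)}+\sqrt\gamma+\sqrt{e_{C'}(z)}\le2\sqrt\gamma+2\sqrt{e_{C'}(z)}.$$
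Square this and use $\xi\le2$. ∎

### B.4 Proof of Lemma A.4

Write $T=T_C$, and let $\mathbb M,\mathbb M'$ be $\mathbb P^\pi,\mathbb Q^\pi$ in either order. We include the indicators $\mathbf 1\{U_h\le\kappa e_C(z_h)\}$ in the trajectory. The two laws differ only in their state transitions. For $h<T$ we have $\kappa e_C(z_h)<1$, so
$$\mathbb E_{\mathbb M}\sum_{h\le H,\,h<T}\kappa e_C(z_h)\le\mathbb E_{\mathbb M}\sum_{h\le H}\mathbf 1\{T\ge h\}\min\{1,\kappa e_C(z_h)\}=\mathbb M(T\le H).\tag{11}$$

Always $\rho(Q(z),P(z))\le e_C(z)$. By Lemma A.2 and (11), the laws of the trajectory stopped at $z_{\min\{T,H\}}$ are within $\rho\le14\,\mathbb M(T\le H)/\kappa$. Then (1) gives $\mathbb M'(T\le H)\le(2+28/\kappa)\,\mathbb M(T\le H)$, which proves (a).

Now stop at $z_\sigma$ instead. This adds at most $L-1$ transitions, and only when $T\le H$. By Lemma A.3, each contributes at most $8\gamma+\kappa'e_{C'}(z_h)$. Also $8\gamma(L-1)\le1/\kappa$. Lemma A.2 and (1) therefore give, for any $F(\omega)\in[0,1]$,
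$$\mathbb E_{\mathbb M'}F\le2\,\mathbb E_{\mathbb M}F+28\,\mathbb E_{\mathbb M}W_{C'}+\frac{56}\kappa\,\mathbb M(T\le H).$$
Taking $\mathbb M=\mathbb P^\pi$ and using (a) proves (b). Taking $\mathbb M=\mathbb Q^\pi$ and $F=W_{C'}$ proves (c). ∎

### B.5 Proof of Lemma A.5

Fix a run on the event in the definition of quality, and fix $\pi\in\Pi$. Probabilities below refer to a fresh episode from $\mathbb P^\pi$, with the same variables $U_h$ used for every confidence set. The exit times are then nondecreasing from phase to phase.

Consider a phase from $C$ to $C'$. Call it *full* if $C'$ is full in $C$, and say that it *stalls* if $T_{C'}\le\sigma$. Put $b_h=\kappa e_{C'}(z_h)$. A stall implies one of two events:

- $\sum_{h\le\sigma}b_h>1$;
- some $h\le\sigma$ has $b_1+\dots+b_h\le1$ and $U_h\le b_h$.

The event $\{h\le\sigma\}$ is determined by the trajectory and $U_1,\dots,U_{h-1}$. So the second event has probability at most $\mathbb E^\pi_P\sum_{h\le\sigma}b_h\mathbf 1\{b_1+\dots+b_h\le1\}$. Each event thus has probability at most $\mathbb E_P^\pi W_{C'}$. In a full phase, (2) and Lemma A.4(c),(a) give
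$$\mathbb P^\pi(\text{stall})\le62G\eta(\pi)\le\tfrac14\mathbb P^\pi(T_C\le H)+\tfrac1{64}\kappa\eta_0.\tag{12}$$

At most $R$ phases are not full, since $\dim_{\gamma,\xi}(\Theta)\le R$. Consider a stretch of phases containing $n=32\kappa R$ full ones. Let $p$ and $p'$ be the probabilities that the exit time is at most $H$ before and after the stretch.

If the exit time is at most $H$ afterwards, every phase that did not stall increased it by at least $L$. There are at most $H/L\le8\kappa R=n/4$ such phases, so at least $3n/4$ full phases stalled. Summing (12),
$$\tfrac34np'\le n\big(\tfrac14p+\tfrac1{64}\kappa\eta_0\big),\qquad\text{so}\qquad p'\le\tfrac13p+\tfrac1{48}\kappa\eta_0.$$
By the choice of $m$, the final set $C$ satisfies
$$\mathbb P^\pi(T_C\le H)\le\frac{\epsilon^2}{256H^2}+\frac{\kappa\eta_0}{32}=\frac{\epsilon^2}{128H^2}.$$

Given the trajectory, the event $T_C\le H$ has probability at least $\frac12\min\{1,\sum_he_C(z_h)\}$. Since $\hat\theta,\theta^*\in C$, Lemma A.2 gives
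$$\rho(\mathbb P^\pi_{\hat\theta},\mathbb P^\pi)\le28\,\mathbb P^\pi(T_C\le H)\le\epsilon^2/(4H^2).$$
The claim follows from $\mathrm{TV}\le\sqrt\rho$. ∎

### B.6 Proof of Lemma A.6

The kernels span a space of dimension at most $d$, which we norm by $\sup_z\|\cdot\|_1$. Their closure is compact and consists of probability kernels. Choose a basis from the closure with the largest absolute determinant, that is, a barycentric spanner [5]. By Cramer's rule, all coefficients lie in $[-1,1]$.

In these coordinates, $|P_\theta-P_{\theta'}|\le\|\theta-\theta'\|_\infty\,q$, and $q$ has mass $d$. An $x$-separated subset of $[-1,1]^d$ in $\ell_\infty$ has at most $(1+2/x)^d$ points. The kernels $P_\theta+(\nu/d)q$, with $\theta$ in a maximal $(\nu/d)$-separated subset of $\Theta$, give the bound on $\mathcal N$.

Distinct leaves of a $(\gamma,2)$-tree satisfy $\rho\ge\gamma$ at some pair, so they are $(\gamma/d)$-separated. Thus $\dim_{\gamma,2}(\Theta)\le d\log_2(1+2d/\gamma)$. Since $r/H\ge1/H$ for all $r\ge1$, the bound on $R_2$ follows. ∎

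### B.7 Proof of Lemma A.7

Let $\theta,\theta'\in C_k$ and $i<k$. Both kernels are below $\overline P_i$, so $(P_\theta-P_{\theta'})^2\le4\overline P_i(\sqrt{P_\theta}-\sqrt{P_{\theta'}})^2$. Hence $\|\theta-\theta'\|^2_{M_i(z)}\le4\rho_{\theta,\theta'}(z)$, and Lemma A.1 gives $\|\theta-\theta'\|_{\Sigma_k}^2\le\beta'$. By Cauchy–Schwarz,
$$(\overline P_k-\underline P_k)^2\le\beta'\|\phi\|^2_{\Sigma_k^{-1}}.$$

For each $s'$, we bound the term $t=(\sqrt{\overline P_k}-\sqrt{\underline P_k})^2$ in one of three ways.

- If $\overline P_j\le\zeta q$, then $t\le\overline P_k\le\zeta q$.
- If $\overline P_j>\zeta q$ and $\overline P_k\ge\overline P_j/9$, then $t\le(\overline P_k-\underline P_k)^2/\overline P_k\le9\beta'\|\phi\|^2_{\Sigma_k^{-1}}/\overline P_j$.
- If $\overline P_k<\overline P_j/9$, then $t\le\overline P_j/9$. Since $\underline P_j\le\overline P_k$, the corresponding term of $\bar e_j$ is at least $4\overline P_j/9$.

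Summing over $s'$ proves the lemma. ∎

## C Proof of Lower Bound

**Proof of Theorem 6.2.** We may assume that $R_\xi$ exceeds a large constant times $\log^2(2KH)$, since the claim is otherwise trivial. Put
$$r=R_\xi-1,\quad\gamma=\frac rH\le2,\quad L_0=\Big\lceil\frac2\gamma\log(100(K+1)H)\Big\rceil,\quad n=\Big\lfloor\frac H{2L_0}\Big\rfloor.$$
Then $n\le r$ and $n=\Omega(R_\xi/\log(2KH))$.

By minimality of $R_\xi$, there is a $(\gamma,\xi)$-tree of depth greater than $r$. Keeping one leaf below each node at depth $n$ gives such a tree of depth $n$. For each internal node $v$ and bit $a$, fix $p_{v,a}=P_\theta(z_v)$ for some $\theta\in C_{va}$.

*Construction.* The actions are $0$ and $1$, and the state records the history. An episode starts at the root and has up to $n$ stages of $L_0$ steps each. At node $v$, the first action of the stage is a *guess* $a$. Every step of the stage appends to the state a sample from $P_\theta(z_v)$, so the guess precedes all these samples.

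At the end of the stage, the likelihood-ratio test between $p_{v,0}$ and $p_{v,1}$ is applied to the samples. If its result differs from $a$, the state is absorbing with reward zero. Otherwise the next stage begins at the child $va$. A state that has passed all $n$ stages is absorbing with reward one, and all other rewards are zero.

This is a rewiring, and passing is worth $H-nL_0\ge H/2$. Let $\theta^*$ be the label of a uniformly random leaf $b\in\{0,1\}^n$. We count one run of the output policy as an extra episode in deployment $m+1$.

*Idealization.* First, at each node $v$ on the path to $b$, replace the sampling law by $p_{v,b_i}$, where $b_i$ is the next bit. By condition 1 of Definition 3.3 and Lemma A.2, the law of the whole interaction changes in total variation by at most $\sqrt{14(K+1)H\xi}\le0.01$.

By condition 2, each test on this path now errs with probability at most $(1-\gamma/2)^{L_0}\le1/(100(K+1)H)$. At a further cost of $0.01$, we may therefore assume that stage $i$ is passed exactly when the guess equals $b_i$.

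It follows that the policy that guesses $b$ passes with probability at least $0.98$ in the true process. An $H/8$-optimal policy then passes with probability at least $0.73$. So in the idealized process the extra episode passes with probability at least $\frac23(0.73)-0.02>0.46$.

*Few bits are revealed per deployment.* Let $w=\lceil\log_2(4(K+1))\rceil$, and suppose $(m+1)w\le n$. Modify the idealized process by cutting off each episode of deployment $j$ after stage $jw$.

Everything seen before deployment $j$ is then a function of $b_1,\dots,b_{(j-1)w}$ and independent noise. Within an episode, each later bit is guessed before anything depending on it is seen. Given the past, an episode of deployment $j$ therefore passes stage $jw$ with probability at most $2^{-w}$.

By a union bound over the at most $K+1$ episodes, with probability at least $3/4$ no episode passes its cutoff stage. On that event the modification has no effect and the extra episode fails. This contradicts the bound $0.46$. Hence $m+1>n/w=\Omega(R_\xi/\log^2(2KH))$. ∎

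## D Proof of Corollary 6.4

Let $x=(BH)^{2/(3+2\alpha)}$.

**Upper bound.** We apply Theorem 5.1 with $\xi=2$. We know that $R_2\le2H+1$ and $R_2=\tilde O(d)$, so it remains to show $R_2=\tilde O(x)$.

Work in the original coordinates. For $\theta,\theta'$ in the convex hull of $\Theta$, normalization gives
$$\rho_{\theta,\theta'}(z)\le\|P_\theta(z)-P_{\theta'}(z)\|_1=2\sup_{0\le V\le1}\langle\psi_V(z),\theta-\theta'\rangle\le2\|\theta-\theta'\|_2.\tag{13}$$

Take a $(\gamma,2)$-tree of depth $n$ and let $k=\lfloor x\rfloor$. We may assume $k<d$. Partition the range $[-B,B]^k$ of the first $k$ coordinates into at most $(1+8B\sqrt k/\gamma)^k$ cubes of diameter $\gamma/4$. If $n\ge2k\log_2(1+8B\sqrt k/\gamma)$, some cube holds at least $2^{n/2}$ leaves.

Draw one of these leaves uniformly and reveal its path bit by bit. Let $p_i$ be the conditional probability that bit $i$ equals one. Binary entropy is at most $2\sqrt{p(1-p)}$. The entropy chain rule and Cauchy–Schwarz therefore give
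$$\frac n2\le2\Big(n\,\mathbb E\sum_ip_i(1-p_i)\Big)^{1/2},\qquad\text{so}\qquad\mathbb E\sum_ip_i(1-p_i)\ge\frac n{16}.$$

When $0<p_i<1$, condition 2 and (13) show that the two possible conditional means of $\theta$ are at least $\gamma/2$ apart. Their first $k$ coordinates lie in the same cube, so their remaining coordinates are at least $\gamma/4$ apart. These remaining coordinates form a martingale of squared norm at most $B^2x^{-2\alpha}$. Orthogonality of its increments gives $(n/16)(\gamma/4)^2\le B^2x^{-2\alpha}$. Thus
$$\dim_{\gamma,2}(\Theta)\le\max\Big\{2k\log_2\big(1+8B\sqrt k/\gamma\big),\ \frac{256B^2}{x^{2\alpha}\gamma^2}\Big\}.$$
For $\gamma=r/H$, the second term is $256x^3/r^2$, which is at most $r$ once $r\ge7x$. The first term is $\tilde O(x)$. Hence $R_2=\tilde O(x)$.

**Lower bound.** Let $n=\lfloor\min\{d-1,H,x/2\}\rfloor$ and $\gamma=n/H$. We may assume $n\ge1$. Take states $\{0,1\}$ and actions $1,\dots,n$. With $\mathbf e_i$ the standard basis vectors and $b\in\{0,1\}^n$, set
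$$\phi(1|s,i)=\frac{\mathbf e_{i+1}}{\sqrt2},\qquad\phi(0|s,i)=\frac{\mathbf e_1-\mathbf e_{i+1}}{\sqrt2},\qquad\theta_b=\sqrt2\,(1,\gamma b_1,\dots,\gamma b_n,0,\dots,0).$$
The class is normalized, because $\psi_V(s,i)=(V(0)\mathbf e_1+(V(1)-V(0))\mathbf e_{i+1})/\sqrt2$. The weighted squared norm of $\theta_b$ is at most
$$2+2\gamma^2n(2n)^{2\alpha}\le2+B^2/4\le B^2.$$

Action $i$ produces a Bernoulli$(\gamma b_i)$ next state, and its two possible laws satisfy $\rho\ge\gamma$. Labelling level $i$ by action $i$ gives a $(\gamma,0)$-tree of depth $n$. For every $r<n$, this shows $\dim_{r/H,0}(\Theta)\ge n>r$. Hence $R_0\ge n=\Omega(R^*)$.

Theorem 6.2 with $\xi=0$ completes the proof, since the rewired class is again a normalized linear mixture with the same parameter set. ∎
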